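# What Each Mid-Training Download Is Worth: Time Bounds for Convex Federated Learning with Many Stateless Devices

Claude

*Autonomous unpublished manuscript*

## Abstract

A device in Federated Learning (FL) can fetch fresh information from the server while its training session is under way. We study how much time each such download saves when transmitting bits is the bottleneck. We consider strongly convex objectives in high dimension, stateless sessions, and a separate link for every device. With $q$ mid-training downloads per session and polynomially many devices, we reach accuracy $\varepsilon$ on arbitrarily non-IID data in the time of $\tilde O(T_q)$ model downloads and $\tilde O(1)$ model uploads, where
$$T_q=T_0^{\gamma_q}\,T_\infty^{1-\gamma_q},\qquad \gamma_q=\frac{2}{3^{q+1}-1}.$$
For smooth losses with condition number $\kappa$, the sequence $T_0,T_1,T_2,\dots$ is $\kappa^{1/2},\kappa^{3/8},\kappa^{9/26},\dots$, with limit $\kappa^{1/3}$. For nonsmooth losses, a single download already gives $T_1\asymp\sqrt{T_0}$. For both classes and every $q$, we prove a lower bound that matches the download term up to logarithms. It allows arbitrary encodings and unlimited uplink, and applies to protocols with a subexponential number of sessions. It needs one of two conditions: sessions do not adapt their query points to their own gradients, or the gradient noise is large relative to the target accuracy. The second condition permits arbitrary local training. Under the same conditions, mid-training downloads that carry a whole model cannot improve on $T_0$.

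## 1 Introduction

Federated Learning trains one model on data held by many devices [2]. A selected device downloads the global model, computes on its own data, and uploads a result. In asynchronous FL the server keeps updating during this session, so the downloaded model becomes stale [3].

Jia et al. [1] address staleness by timely update dissemination. In their methods FedASMU and FedSSMU, a device makes one extra download during its session and merges it into its local model. The moment of the request is chosen by reinforcement learning. Their experiments show large gains, but their convergence bound does not separate the method from one without the extra download. Three questions remain. How much time can one extra download save? What do further downloads add? When should they be sent?

We answer these questions in a model where time is spent on transmitting bits. We call a mid-training download a *refresh*. Let the objective be $\mu$-strongly convex, let $\kappa$ be its condition number, and put $H=G^2/(\mu\varepsilon)$, where $G$ measures nonsmoothness. Table 1 gives the time in units of one download of $d$ bits, where $d$ is the model dimension.

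**Table 1.** Training time up to logarithms, under the hypotheses of Theorems 1 and 2 and when uploading one model costs no more than the listed time.

| Refreshes per session | $0$ | $1$ | $2$ | $3$ | unlimited |
|---|---|---|---|---|---|
| Smooth | $\kappa^{1/2}$ | $\kappa^{3/8}$ | $\kappa^{9/26}$ | $\kappa^{27/80}$ | $\kappa^{1/3}$ |
| Nonsmooth | $H$ | $H^{1/2}$ | $H^{5/13}$ | $H^{7/20}$ | $H^{1/3}$ |

On a logarithmic scale, the first refresh delivers three quarters of the total possible gain in both rows. The contributions are as follows.

- We give a method with $q$ refreshes and one upload per session that attains $T_q$, given polynomially many devices and $d\ge T_0$. It needs no similarity between the devices' data, and its refresh slots have a closed form.
- We prove a matching lower bound for every $q$, in high dimension and for subexponentially many sessions. It covers arbitrary local training when the noise is large relative to the target accuracy. It covers exact gradients when sessions do not adapt their queries.
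- Under the same conditions, we show that refreshes must be shorter than a model to improve on $T_0$.
- We derive the corresponding numbers of rounds for synchronous FL with a fixed bit budget per round.

Section 2 reviews related work and Section 3 sets up the model. Sections 4 and 5 treat the asynchronous and synchronous cases. Section 6 concludes, and the Appendix contains the proofs.

## 2 Related Work

The session structure that we analyze comes from [1]. Sending a stale model early and a correction later was proposed in DoCoFL [4], and FedFetch [5] schedules several such transfers. These works do not determine the best achievable time for a given number of transfers.

Independent uplink compression benefits from many devices [6, 7]. Accelerated bidirectional methods include 2Direction [8] and BiCoLoR [9]. To our knowledge, no published method improves the worst-case downlink time of order $d\sqrt\kappa$ for general smooth strongly convex losses. For nonconvex losses, lower bounds for random sparsifiers show that adding devices gives at most polylogarithmic savings on the downlink [10, 11]. Savings are known under additional structural assumptions [10, 12].

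Our method uses several known ideas. Philippenko and Dieuleveut [13] related downlink compression to randomized smoothing [16]. Hegazy et al. [14] made this link exact through codes with Gaussian error, a form of channel simulation [15]. The server update combines linear coupling [17], an anchor gradient [19], inexact smoothness [20], and several momentum buffers, as in aggregated momentum [18]. Here the buffers serve to make future models predictable from old information.

Our hard instance combines a smoothed Nemirovski function [21, 22] with a version of the wall of Bubeck et al. [23]. The limiting exponent $1/3$ corresponds to the exponent $2/3$ of ball-oracle acceleration [23, 24]. The new content is the dependence on $q$, in both the upper and the lower bound.

Two observations guide the analysis.

1. **Only the last message must be fresh.** A long stale message can be in transit while other devices advance the model.
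2. **A correction can be much shorter than a model.** Its length depends on the unpredictable part of the model's motion, relative to the noise that the objective tolerates.

## 3 System Model and Motivation

**Table 2.** Main notation.

| Notation | Definition |
|---|---|
| $m$; $d$ | Number of devices; model dimension |
| $B_\downarrow\ge B_\uparrow$; $\rho$ | Downlink and uplink bandwidth per device; $B_\downarrow/B_\uparrow$ |
| $q$; $K$ | Refreshes and gradient calls per session |
| $L,G,\mu$; $V^2$ | Constants in Assumptions 1 and 2; gradient variance |
| $\kappa$; $H$ | $L/\mu$; $G^2/(\mu\varepsilon)$ |
| $T_0$; $T_\infty$; $S$ | $\sqrt\kappa+H$; $(\kappa+H)^{1/3}$; $T_0/T_\infty\ge1$ |
| $\gamma_q$; $T_q$ | $2/(3^{q+1}-1)$, with $\gamma_\infty=0$; $T_0^{\gamma_q}T_\infty^{1-\gamma_q}$ |

### 3.1 System Model

Device $i$ has a stochastic gradient oracle for a loss $f_i:\mathbb R^d\to\mathbb R$. The objective is $F=\frac1m\sum_i f_i$, with minimizer $w^*$ and minimum $F^*$. An $\varepsilon$-solution is a point $x$ with $F(x)-F^*\le\varepsilon$.

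A protocol runs *sessions* on devices. A session starts with only its label (device and serial number) and a shared random seed. It receives at most $q+1$ messages from the server: an initial download and $q$ refreshes.

A message is a nonempty bit string whose content is fixed when the server composes it. The messages of a session arrive in the order of composition. On each arrival, the session may compute arbitrarily, call its oracle, and upload. It makes at most $K$ oracle calls in total. It has no clock, so time stamps must be sent in messages.

Each device has its own links, which carry $B_\downarrow$ and $B_\uparrow$ bits per unit of time. Concurrent sessions on a device share its links as the server decides. Computation takes no time. The server has no oracle and outputs one point.

A session is *non-adaptive* if its query points depend only on its label, the seed and its messages. Local SGD is adaptive. FedASMU has the session structure with $q=1$, apart from a small controller that devices keep between sessions. The case $q=\infty$ includes ordinary stateful devices.

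### 3.2 Motivation

The following calculation is only a guide to the proofs. An optimal method takes about $T_0$ steps. Suppose a device holds a prediction of the current model that was made $s$ steps ago. Correcting it to the tolerated noise level costs about $d\,(s/S)^3$ bits.

Suppose also that $\lambda_0$ steps fit into one model download. The initial message is then $\lambda_0$ steps old on arrival. If message $j-1$ has age $\lambda_{j-1}$, sending the next correction takes
$$\lambda_j=\lambda_0\,(\lambda_{j-1}/S)^3 \tag{1}$$
steps. The last message must be fresh, so $\lambda_q=1$. The solution is
$$\lambda_j=S^{\,1-\gamma_q/\gamma_j},\qquad j=0,\dots,q, \tag{2}$$
and the total time is $T_0/\lambda_0=T_q$ model downloads.

## 4 Asynchronous Federated Learning with Short Refreshes

### 4.1 Overall Method

If $3^q\ge\log_2S$, then $T_q\le2T_\infty$. We therefore cap $q$ at the least such value. Let $J=q+1$ and $s_j=\lceil\lambda_j\rceil$, and put
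$$\theta=\frac1{640JT_0},\quad \eta=\frac{\theta^2}{\mu},\quad \bar L=\frac1{J\eta},\quad N=\Big\lceil\frac{384}{\theta}\Big\rceil,\quad d'=\Big\lceil\frac d{\rho s_0}\Big\rceil .$$
The method starts at $0$, where $F(0)-F^*\le\Delta$. It runs one phase for each $\delta=\Delta,\Delta/2,\dots$ that exceeds $\varepsilon/10$. A phase uses
$$\sigma^2=\frac{\delta}{10^5Jd\mu T_\infty^3},\qquad \chi^2=\frac{\mu\delta}{8d},\qquad b=\Big\lceil\frac{32dN}{d'}\Big(1+\frac{V^2}{K\bar L\delta}\Big)\Big\rceil .$$

All rounding below is coordinatewise, randomized and unbiased. A *Gaussian code* of $x$ is a bit string that decodes to $x+\mathcal N(0,\sigma^2I)$ (Lemma 1). Every session has a *target* step in $\{0,\dots,N-1\}$, except those of Step ①. After Step ①, the phase repeats Steps ②–⑦ for $t=1-s_0,\dots,N-1$, skipping targets outside this range.

- **Step ①.** The server rounds its current model to $w\in\sigma\mathbb Z^d$ and sends $w$ to every device. Each device averages $K$ stochastic gradients at $w$ and uploads the result, rounded to $\chi\mathbb Z^d$. Let $\hat g$ be the mean of these uploads.
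- **Step ②.** The server draws $b$ devices uniformly with replacement and opens sessions with target $t'=t+s_0-1$. Their initial message contains $w$ and a Gaussian code of the prediction $\hat x^0_{t'}$.
- **Step ③.** For $j=1,\dots,q$, it composes refresh $j$ for each session with target $t'=t+s_j-1$. This is a Gaussian code of $\hat x^j_{t'}-\hat x^{j-1}_{t'}$.
- **Step ④.** Message $j$ is allotted a fraction $1/s_j$ of its length in each of the $s_j$ steps from its composition to its target. Each session's total allotment is used to send its messages in order.
- **Step ⑤.** Sessions with target $t$ now have all their messages and merge them.
- **Step ⑥.** These sessions compute and upload compressed gradient differences.
- **Step ⑦.** The server forms a gradient estimate $g_t$ and updates the model.

The phase returns the average of $x_0,\dots,x_{N-1}$, defined next.

### 4.2 Model Update on the Server

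Set $y_{-1}=z_0=w$ and $u^j_0=0$. Let $\beta_j=s_j/(s_j+1)$ for $0\le j<q$. The update is
$$\begin{aligned}
x_t&=\frac{y_{t-1}+\theta z_t+\sum_{j<q}u^j_t}{1+\theta}, & y_t&=x_t-g_t/\bar L,\\
z_{t+1}&=z_t-(\eta/\theta)g_t, & u^j_{t+1}&=\beta_j(u^j_t-\eta g_t).
\end{aligned}\tag{3}$$
Buffer $u^j$ damps the motion of the model at time scale $s_j$. We set $g_n=u^j_n=0$ for $n<0$.

The recursion is linear, so $x_t=w-\eta\sum_{n<t}\Gamma(t-n)g_n$, where $\Gamma(0)=0$ and
$$(1+\theta)\Gamma(k)=\Gamma(k-1)+J\,\mathbf 1[k=1]+1+\sum_{j<q}\beta_j^k .\tag{4}$$
The predictions are $\hat x^q_t=x_t$ and, for $j<q$,
$$\hat x^j_t=w-\eta\sum_{n\le t-s_j}\Gamma(t-n)g_n-\Gamma(s_j-1)\,u^j_{t-s_j+1}.$$
The server knows $\hat x^j_t$ at the start of step $t-s_j+1$, as Steps ② and ③ require.

### 4.3 Model Update on Devices

#### 4.3.1 Refresh Slots

A session lasts $s_0$ server steps, and refresh $j$ is composed $s_j$ steps before it ends. For smooth losses and $q=1$, a session lasts about $\kappa^{1/8}$ steps. Its refresh is composed in the last step and has $\tilde O(d/\kappa^{1/8})$ bits on average.

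#### 4.3.2 Device-Side Aggregation

A session adds its $J$ decoded vectors. The predictions telescope, so it obtains
$$x_t+\xi,\qquad \xi\sim\mathcal N(0,J\sigma^2I).\tag{5}$$
Thus it holds the current model plus independent noise.

It averages $\lfloor K/2\rfloor$ stochastic gradients at this point and subtracts an average of $\lfloor K/2\rfloor$ stochastic gradients at $w$. It uploads $d'$ random coordinates of the difference, chosen by the seed and rounded to $\chi\mathbb Z$. The server multiplies each upload by $d/d'$ and defines $g_t$ as $\hat g$ plus the mean of the $b$ resulting vectors.

### 4.4 Convergence Analysis

**Assumption 1** (Regularity). Each $f_i$ is convex and differentiable, and for all $x,y$,
$$f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac L2\|y-x\|^2+G\|y-x\|.$$

**Assumption 2** (Strong convexity). $F$ is $\mu$-strongly convex with $0<\mu\le L$, and $F(0)-F^*\le\Delta$.

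**Assumption 3** (Unbiased sampling). Each oracle call uses fresh randomness, is unbiased, and has variance at most $V^2$.

The *smooth class* is the case $G=0$. The *nonsmooth class* is the case $L=\mu$, which contains regularized Lipschitz losses with arbitrarily sharp bends.

Throughout, $c$ and $C$ are positive universal constants. The notation $\tilde O$ hides fixed powers of
$$\ell=\log\Big(2+d+m+\frac{\Delta}{\varepsilon}+\frac{V^2+\max_i\|\nabla f_i(w^*)\|^2}{\mu\varepsilon}\Big).$$

**Theorem 1** (Upper bound). *Let Assumptions 1–3 hold. Let $K\ge2$, $\varepsilon\le\Delta$, $d\ge T_0$ and*
$$m\ge C\rho\,\frac{T_0^3}{T_\infty^2}\,\log(2T_0)\Big(1+\frac{V^2}{K\mu\varepsilon}\Big).$$
*For every $q\in\{0,1,\dots,\infty\}$, with probability at least $4/5$, the method outputs an $\varepsilon$-solution within time*
$$\tilde O\Big(T_q\frac d{B_\downarrow}+\frac d{B_\uparrow}\Big).$$
*Its sessions are non-adaptive and upload once.*

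For smooth losses, exact gradients and symmetric links, $O(\kappa^{5/6}\log 2\kappa)$ devices suffice.

**Theorem 2** (Lower bound). *Consider the smooth or the nonsmooth class, with $T_0\ge C$ and $\Delta\ge4\varepsilon$. Consider a randomized protocol with unlimited uplink, at most $q\le\infty$ refreshes per session, and at most $Q$ sessions per device. Suppose that $d\ge CT_0^3\log(mKQT_0)$ and that one of the following holds:*

1. *the sessions are non-adaptive; or*
2. *$V^2\ge CK\mu\varepsilon T_0^3$.*

*Then there is an instance satisfying Assumptions 1–3, with identical losses on all devices, on which the protocol outputs an $\varepsilon$-solution by time $cT_q\,d/B_\downarrow$ with probability at most $1/10$. If every message has at least $d$ bits, the same holds with $T_0$ in place of $T_q$.*

The hypotheses of the two theorems are compatible, because $d$ needs to grow only logarithmically with $m$ and $Q$. When both sets of hypotheses hold and $\rho\le T_q$, the optimal time is therefore $\tilde\Theta(T_qd/B_\downarrow)$. In the smooth class with fixed $V>0$ and $K$, condition 2 holds for all sufficiently small $\varepsilon$.

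The proofs are in Appendices A and B.

## 5 Synchronous Federated Learning with Short Refreshes

In a synchronous round, the server first composes messages. It then sends at most $B$ bits to each device. Finally, sessions compute and each device uploads at most $B$ bits. Messages and sessions may span several rounds.

**Corollary 1.** *Under the hypotheses of Theorem 1 with $\rho=1$, a protocol with $q$ refreshes per session finds an $\varepsilon$-solution with probability at least $4/5$ in $\tilde O(T_0+T_qd/B)$ rounds. Under the hypotheses of Theorem 2, every such protocol needs $\Omega(T_0+T_qd/B)$ rounds.*

When both parts apply, the optimal round count $\tilde O(T_0)$ is reached at about $dT_q/T_0$ bits per round. With one refresh, this budget is $d/\kappa^{1/8}$ for smooth losses and $d/\sqrt H$ for nonsmooth losses. The proof is in Appendix C.

## 6 Conclusion

For strongly convex FL with many stateless devices in high dimension, and under either condition of Theorem 2, we determined the value of each mid-training download up to logarithms. One short refresh gives three quarters of the possible gain in the exponent, and $O(\log\log T_0)$ refreshes give all of it.

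The lower bound does not cover adaptive local training with exact gradients, and the exponents may be smaller there. The upper bound sends different messages to different devices, so it does not apply to a common broadcast. We did not optimize the number of devices, and we did not analyze the particular update rule of FedASMU.

## Appendix A: Proof of Theorem 1

### A.1 The Gaussian Code

**Lemma 1.** *With shared randomness, any $z\in\mathbb R^d$ can be encoded so that the decoder's output has law $\mathcal N(z,I)$ and the length is at most*
$$C\min\big\{(1+\|z\|^2)\log(2d),\ d\log(2d(1+\|z\|))\big\}+X,$$
*where $X\ge0$ and $\mathbb E\,2^{X/4}\le2$.*

*Proof.* Truncate each coordinate toward zero. Send the nonzero integer parts with their positions; there are at most $\min\{d,\|z\|^2\}$ of them. Cut the remainder into consecutive blocks of squared norm at most $2$, all but the last having squared norm at least $1$. Send the block endpoints. There are at most $1+\min\{d,\|z\|^2\}$ blocks, so these items fit within the first term of the bound.

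For a block $a$, let $r(y)=\exp(\langle a,y\rangle-\|a\|^2/2)$. The encoder draws $Y\sim\mathcal N(a,I)$ and then $U$ uniformly from $(0,r(Y))$. It scans shared standard Gaussian vectors $Z_1,Z_2,\dots$ and sends the first index $\iota$ with $r(Z_\iota)>U$. Given $U$, both $Y$ and $Z_\iota$ are standard Gaussians conditioned on $r>U$. Hence $Z_\iota\sim\mathcal N(a,I)$.

The density of $U$ is $p(u)=\Pr(r(Z_1)>u)$, and $\mathbb E[\iota\mid U]=1/p(U)$. Markov's inequality for $r^4$ gives $p(u)\le e^{12}u^{-4}$. Therefore
$$\mathbb E\sqrt\iota\le\int_0^\infty\sqrt{p(u)}\,du\le1+e^6 .$$
Encode $\iota$ with at most $2\log_2\iota+1$ bits, and treat the blocks independently. The total length $\mathcal L$ of the indices satisfies $\mathbb E\,2^{\mathcal L/4}\le C^{\#\text{blocks}}$. Take $X=(\mathcal L-4\,\#\text{blocks}\cdot\log_2C)_+$. ∎

We apply the lemma to $x/\sigma$, with independent randomness for every message.

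### A.2 Accuracy and Damping

Fix a phase whose input has expected gap at most $\delta$, where $\delta>\varepsilon/10$. Put $\delta_0=G^2/\bar L$. Then $\delta_0=H\varepsilon J\theta^2\le\theta\delta/64$. Since $\bar L\ge2L$, Assumption 1 gives
$$f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac{\bar L}2\|y-x\|^2+\delta_0.\tag{6}$$
The nonnegative function $D_i(x)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle$ also satisfies (6). Taking a gradient step of size $1/\bar L$ on it shows that
$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2\bar L\,(D_i(x)+\delta_0).\tag{7}$$

We have $\mu T_\infty^3=L+G^2/\varepsilon$. Hence any centered perturbation with second moment at most $Jd\sigma^2$ raises $F$ in expectation by at most
$$\tfrac L2Jd\sigma^2+G\sqrt{Jd\sigma^2}\le\delta/64.\tag{8}$$
In particular, $\mathbb E F(w)-F^*\le2\delta$.

Let $e=\hat g-\nabla F(w)$. The condition on $m$ gives $\mathbb E\|e\|^2\le\mu\delta/8$. Define $\tilde F=F+\langle e,\cdot\rangle$, with minimizer $\tilde w$ and minimum $\tilde F^*$. Strong convexity gives
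$$|\langle e,x-w^*\rangle|\le F(x)-F^*+\|e\|^2/(2\mu).$$
Applying this at $x$ and at $\tilde w$ yields
$$\tilde F(x)-\tilde F^*\le2(F(x)-F^*)+\|e\|^2/\mu.\tag{9}$$
The same holds with $F$ and $\tilde F$ exchanged. In particular, $\mathbb E[\tilde F(w)-\tilde F^*]\le5\delta$.

Let $\Phi(x)=\mathbb E_\xi\tilde F(x+\xi)$, with $\xi$ as in (5). This function is convex, satisfies (6), and obeys $\tilde F\le\Phi\le\tilde F+\delta/64$. Put $R_t=\Phi(x_t)-\tilde F^*\ge0$.

Let $\mathbb E_t$ condition on Step ① and on all sessions with targets below $t$. This fixes $x_t$ and all its predictions. The sessions with target $t$ use independent randomness, so $\mathbb E_tg_t=\nabla\Phi(x_t)$.

Let $\nu_t$ be the conditional variance of $g_t$. Split each gradient difference at $\nabla f_i(\tilde w)$ and apply (7) with $y=\tilde w$. For this $y$, the average of $D_i(x)$ over $i$ is $\tilde F(x)-\tilde F^*$. Including oracle noise, rounding and coordinate sampling, we get
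$$\mathbb E\nu_t\le\frac d{d'b}\Big(4\bar L\,\mathbb ER_t+22\bar L\delta+\frac{6V^2}K\Big).$$
The choice of $b$ therefore gives
$$\sum_{t<N}\frac{\mathbb E\nu_t}{\bar L}\le\frac\theta2\sum_{t<N}\mathbb ER_t+\delta.\tag{10}$$

**Lemma 2.** *The phase output has expected gap at most $\delta/2$. Moreover, $\mathbb E\sum_{t\le N}\|u^j_t\|^2\le25\eta s_j\delta$ for each $j<q$.*

*Proof.* Write $\nabla=\nabla\Phi(x_t)$ and $M=\mathbb E_t\|g_t\|^2=\|\nabla\|^2+\nu_t$. By (3), $x_t-y_{t-1}=\theta(z_t-x_t)+\sum_ju^j_t$. Inequality (6), convexity, and expansion of squares give
$$\begin{aligned}
\mathbb E_t\Phi(y_t)&\le\Phi(x_t)-\frac{\|\nabla\|^2-\nu_t}{2\bar L}+\delta_0,\\
\Phi(x_t)-\Phi(y_{t-1})&\le\theta\langle\nabla,z_t-\tilde w\rangle-\theta\big(\Phi(x_t)-\Phi(\tilde w)\big)+\sum_{j<q}\langle\nabla,u^j_t\rangle,\\
\tfrac\mu2\mathbb E_t\|z_{t+1}-\tilde w\|^2&=\tfrac\mu2\|z_t-\tilde w\|^2-\theta\langle\nabla,z_t-\tilde w\rangle+\tfrac\eta2M,\\
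\Big(1+\frac2{s_j}\Big)\frac{\mathbb E_t\|u^j_{t+1}\|^2}{2\eta}&\le\frac{\|u^j_t\|^2}{2\eta}-\langle\nabla,u^j_t\rangle+\tfrac\eta2M .
\end{aligned}$$
The last line uses $\beta_j^{-2}\ge1+2/s_j$. Define
$$\mathcal E_t=\Phi(y_{t-1})-\tilde F^*+\tfrac\mu2\|z_t-\tilde w\|^2+\sum_{j<q}\frac{\|u^j_t\|^2}{2\eta}\ge0.$$
Add the four lines, taking the last once for each $j<q$. The inner products cancel. So do the terms in $\|\nabla\|^2$, because $J\eta=1/\bar L$. Using $\Phi(\tilde w)-\tilde F^*\le\delta/64$ and $\delta_0\le\theta\delta/64$, we obtain
$$\mathbb E_t\mathcal E_{t+1}+\theta R_t+\sum_{j<q}\frac{\mathbb E_t\|u^j_{t+1}\|^2}{\eta s_j}\le\mathcal E_t+\frac{\nu_t}{\bar L}+\frac{\theta\delta}{32}.$$
Strong convexity gives $\mathbb E\mathcal E_0\le11\delta$. Summing over $t$ and using (10),
$$\frac\theta2\sum_{t<N}\mathbb ER_t+\sum_{j<q}\frac{\mathbb E\sum_{t\le N}\|u^j_t\|^2}{\eta s_j}\le12\delta+\frac{N\theta\delta}{32}.$$
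Since $384\le N\theta\le385$, the right side is at most $25\delta$, and the average of $\mathbb ER_t$ is at most $\delta/8$. Convexity and the exchanged form of (9) bound the output gap by $\delta/4+\delta/8$. ∎

By induction over phases, the final expected gap is at most $\varepsilon/10$. The output is thus an $\varepsilon$-solution with probability at least $0.9$.

### A.3 Prediction Error

**Lemma 3.** *For $j<q$, we have $\|x_t-\hat x^j_t\|^2\le16J^2s_j\sum_{k=0}^{s_j-2}\|u^j_{t-k}\|^2$.*

*Proof.* The terms added to $\Gamma(k-1)$ in (4) sum to a value in $[0,2J]$. Induction gives $0\le\Gamma(k)\le2J\min\{k,1/\theta\}$. Equation (4) then gives $|\Gamma(k)-\Gamma(k-1)|\le2J$.

Substitute $-\eta g_n=u^j_{n+1}/\beta_j-u^j_n$ for $t-s_j<n<t$ and sum by parts. The boundary term is exactly the last term of $\hat x^j_t$, so
$$x_t-\hat x^j_t=\sum_{k=0}^{s_j-2}\Big(\Gamma(k+1)-\Gamma(k)+\frac{\Gamma(k+1)}{s_j}\Big)u^j_{t-k}.$$
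Each coefficient has absolute value at most $4J$. The claim follows from Cauchy–Schwarz. ∎

### A.4 Time

A phase has at most $2N=O(JT_0)$ steps, and $J=O(\log(2T_0))$. At most $bs_0$ sessions are open in a step, and $bs_0\le m$ by the condition on $m$. A given device therefore holds $\Lambda$ or more of them with probability at most $1/\Lambda!$. With probability at least $0.99$, no device ever holds more than $\Lambda=O(\ell)$ sessions.

An integer vector $z\in\mathbb Z^k$ can be encoded with $O(k\log(2+\|z\|))$ bits. After division by $\sigma$ or $\chi$, every encoded vector has second moment $e^{O(\ell)}$. This follows from strong convexity, (7), and Lemmas 2 and 3. There are $e^{O(\ell)}$ messages. Bounding maxima by sums and applying Jensen's inequality gives the following expectations:

- The longest initial message, and the longest message or upload in Step ①, have $O(d\ell)$ bits.
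- The longest upload in Step ⑥ has $O(d'\ell)$ bits.
- The largest variable $X$ from Lemma 1 is $O(\ell)$.

Let $M_{t,j}$ be the greatest length of a message $j$ that receives an allotment in step $t$. Step ④ takes time at most $(\Lambda/B_\downarrow)\sum_jM_{t,j}/s_j$. For $j=0$,
$$\mathbb E\sum_tM_{t,0}/s_0=O(Nd\ell/s_0)=\tilde O(dT_q).$$

For $j\ge1$, the messages in question have targets $t'\in[t,t+s_j-1]$. Let $i\in\{j-1,j\}$ with $i<q$. Lemma 3 and $s_j\le s_i$ give
$$\max_{t'}\|x_{t'}-\hat x^i_{t'}\|^2\le16J^2s_i\sum_{n\le N:\ |n-t|<s_i}\|u^i_n\|^2 .$$
By Lemma 2, the expected sum of this quantity over $t$ is at most $800J^2s_i^3\eta\delta$. For $i=q$ the prediction error is zero. The triangle inequality and Lemma 1 now give
$$\mathbb E\sum_t\frac{M_{t,j}}{s_j}=\tilde O\Big(N+\frac{s_{j-1}^3}{s_j}\cdot\frac{\eta\delta}{\sigma^2}\Big).$$
Our parameters satisfy $\eta\delta/\sigma^2\le dT_\infty^3/T_0^2$. Recurrence (1) gives $s_{j-1}^3/s_j\le8S^3/\lambda_0$. The product of these bounds is $8dT_0/\lambda_0=8dT_q$. Also $N=\tilde O(d)$, because $d\ge T_0$.

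The uploads of Step ⑥ take time at most $\Lambda$ times a quantity whose expectation is
$$O(Nd'\ell/B_\uparrow)=\tilde O(T_qd/B_\downarrow+d/B_\uparrow).$$
Step ① takes expected time $\tilde O(d/B_\uparrow)$, and there are $O(\ell)$ phases.

Markov's inequality bounds the sum of these quantities by $100$ times its expectation, with probability at least $0.99$. Together with the bounds on load and accuracy, this proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

### B.1 The Instance

Rescaling values and lengths preserves $\kappa$, $H$ and $V^2/(\mu\varepsilon)$, and lets us choose $\mu$ and $\varepsilon$ freely. We take $\varepsilon=n/2$ and the following parameters:

| Class | $n$ | $\mu$ | $A$ |
|---|---|---|---|
| Smooth | $\lfloor\sqrt{\kappa-1}/8\rfloor$ | $4/(\kappa-1)$ | $\sqrt n$ |
| Nonsmooth | $\lfloor H/128\rfloor$ | $8/(Hn)$ | $1$ |

In both cases $n\asymp T_0$ and $\mu\le1/(16n^2)$. Condition 2 implies $V^2\ge5000Kn^2$ if its constant is large enough. In this appendix we set $S=(n/A)^{2/3}$, which is within a constant factor of $T_0/T_\infty$, and we define $\lambda_j$ by (2) with this $S$.

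Let $v_1,\dots,v_n$ be a uniformly random orthonormal system, and let $\alpha=1/(20n^{3/2})$. For $0\le k\le n$, define
$$\begin{aligned}
W_k(x)&=\max\{\langle w,x\rangle:\ \|w\|\le1,\ |\langle w,v_j\rangle|\le\alpha\text{ for all }j\le k\},\\
\varphi_k(x)&=\max\Big\{\max_{j\le k}\big(2n-j-\langle v_j,x\rangle\big),\ A\,W_k(x)\Big\},\\
h_k(x)&=\min_y\{\varphi_k(y)+2\|x-y\|^2\}.
\end{aligned}$$
The Moreau envelope $h_k$ is convex, nonnegative, $4$-smooth and $A$-Lipschitz. It satisfies $\varphi_k-A^2/8\le h_k\le\varphi_k$. Moreover, $g=\nabla h_k(x)$ if and only if $g\in\partial\varphi_k(x-g/4)$.

Every device receives the loss $F=h_n+\frac\mu2\|\cdot\|^2$, with independent oracle noise $\mathcal N(0,V^2I/d)$. Assumption 1 holds with $(L,G)=(4+\mu,0)$ in the smooth case and $(L,G)=(\mu,2)$ in the nonsmooth case. These values give the prescribed $\kappa$ and $H$. Also $F(0)-F^*\le2n=4\varepsilon$.

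Let $\Pi_k$ be the projection onto the orthogonal complement of $v_1,\dots,v_k$. Call $x$ *$k$-clean* if $|\langle v_j,x\rangle|\le\alpha\|\Pi_kx\|$ for all $j>k$. Call it *strongly $k$-clean* if this holds with $\alpha/2$.

**Lemma 4.**

*(a) If $x$ is $k$-clean and $\nabla h_n(x)\ne\nabla h_k(x)$, then $\|\Pi_kx\|\le3n/A$ and $\langle v_j,x\rangle\ge k-j+\frac12$ for all $j\le k$.*

*(b) If $x$ is strongly $k$-clean, then $\nabla h_n(x)=\nabla h_{k'}(x)$ for all $k'>k$.*

*(c) If $k<n$ and $x$ is $k$-clean, then $F(x)-F^*>\varepsilon$.*

*Proof.* (a) Let $g=\nabla h_k(x)$ and $y=x-g/4$. The function $\varphi_k$ depends on $\Pi_ky$ only through its norm, and is nondecreasing in that norm. Hence $\Pi_ky$ and $\Pi_kg$ are nonnegative multiples of $\Pi_kx$. In particular, $y$ is $k$-clean.

Write $g=-\sum_{j\le k}p_jv_j+p_0Aw$. Here $p$ is a probability vector on the terms active at $y$, and $w$ is a maximizer in $W_k(y)$. If $p_0>0$, then $\Pi_kw$ is a multiple of $\Pi_kx$, so $w$ is also feasible for $W_n$. The corresponding convex combination of affine functions therefore lies below $\varphi_n$, has gradient $g$, and equals $\varphi_k(y)$ at $y$.

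If $\varphi_n(y)\le\varphi_k(y)$, this would give $g\in\partial\varphi_n(y)$ and so $\nabla h_n(x)=g$. Hence $\varphi_n(y)>\varphi_k(y)$. Since $W_n\le W_k$, an affine term of index above $k$ exceeds $\varphi_k(y)$. With $R=\|\Pi_ky\|$, we obtain
$$AR\le\varphi_k(y)<2n-k-1+\alpha R.$$
Thus $R\le2.2n/A$ and $\alpha R\le0.11$. It follows that $\|\Pi_kx\|\le R+A/4\le3n/A$.

For $j\le k$, the same inequality gives $\langle v_j,y\rangle>k+1-j-0.11$. Finally, $\langle v_j,g\rangle\ge-p_j-p_0A\alpha\ge-1$, so $\langle v_j,x\rangle>k-j+\frac12$.

(b) We have $\|\Pi_{k'}x\|\ge\|\Pi_kx\|/2$. So $x$ is $k'$-clean and $|\langle v_{k'},x\rangle|\le\alpha\|\Pi_{k'}x\|$. If the gradients differed, part (a) would give $\frac12\le3n\alpha/A$, which is false.

(c) Put $R=\|\Pi_kx\|$. Cleanness gives $W_n(x)\ge R$. Hence $\varphi_n(x)\ge\max\{n-\alpha R,R\}\ge0.95n$, and $F(x)\ge0.825n$. At the point $2n\sum_jv_j$, we have $\varphi_n\le n/10$, and the quadratic term is at most $n/8$. The gap at $x$ is therefore at least $0.6n$. ∎

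### B.2 Levels

We let the server see every oracle answer instantly, and we order simultaneous events by a fixed rule. Each session label has its own sequence of noise vectors. There are at most $mQ$ labels and $mKQ$ calls.

The *level* of the execution starts at $0$. A call at $x$ made at level $k<n$ raises the level to $k+1$ if $\nabla h_n(x)\ne\nabla h_k(x)$. Let $\tau_k$ be the time at which level $k$ is reached, with $\tau_0=0$.

Let *run $k$* be the execution with $h_k$ in place of $h_n$, using the same seed and noise. Given $v_1,\dots,v_k$, this run is independent of the remaining directions.

We use the spherical cap bound [25, Lemma 2.2]. If $y$ is uniform on the unit sphere of $\mathbb R^D$ and $a$ is a unit vector, then $\Pr(\langle a,y\rangle\ge t)\le e^{-Dt^2/2}$.

Let $E_1$ be the event that, for every $k<n$, all queries and the output of run $k$ are strongly $k$-clean. The cap bound and the condition on $d$ give
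$$\Pr(E_1^c)\le2n^2(mKQ+1)\,e^{-\alpha^2(d-n)/8}\le1/20.$$

On $E_1$, the true execution agrees with run $k$ until the answer to the call that raises the level to $k+1$. This follows by induction on calls, simultaneously for all $k$. Indeed, a call at level $k'<k$ is a query of run $k'$, so Lemma 4(b) shows that run $k$ gives it the true answer. A call at level $k$ that does not raise the level has the same answer by definition.

By Lemma 4(c), no $\varepsilon$-solution is output before level $n$ on $E_1$.

### B.3 Raising the Level Requires Recent Bits

Put $\psi(s)=\min\{1,(s/S)^3\}$ and $D(s)=10^{-4}d\,\psi(s)$.

**Lemma 5.** *With probability at least $9/10$, the event $E_1$ holds together with the following statement for all $0\le k<l<n$. The session that raises the level from $l$ to $l+1$ has by then received more than $D(l-k)$ bits in messages composed at levels above $k$.*

*Proof.* Fix $k$, an integer $s\in[1,n]$, a call index and a session label. Also fix a sequence $\pi$ of messages of total length at most $D(s)$. There are at most $4^{D(s)}$ choices of $\pi$.

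Freeze run $k$ just before the answer to the chosen call. Continue the chosen session in isolation, with the true oracle. Give it first the undelivered messages already composed for it, and then $\pi$. Call this continuation *bad* if it queries a point $x$ with $\Pi_kx\ne0$ and
$$\|(\Pi_k-\Pi_n)x\|^2\ge\frac{\psi(s)}{37}\|\Pi_kx\|^2.\tag{11}$$

Condition on the seed, the frozen history and $v_1,\dots,v_k$. The remaining directions are still uniform, and the session's unused noise is still independent Gaussian.

First replace the oracle in the continuation by $\mu x$ plus noise. Its queries are then independent of the remaining directions. A $\frac12$-net of the unit sphere in $\mathbb R^{n-k}$ has at most $5^n$ points. With the cap bound and $d\ge2n$, this bounds the probability of a bad continuation by
$$P_0=K\,5^n\exp(-d\psi(s)/592).$$

Under condition 1 the queries do not depend on the answers, so this bound also holds for the true oracle.

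Under condition 2, the true oracle shifts each of at most $K$ Gaussian answers by a vector of norm at most $A$. For fixed directions, the likelihood ratio of the two answer sequences therefore has second moment at most $\exp(KA^2d/V^2)$. Moreover,
$$\frac{KA^2d}{2V^2}\le\frac{10^{-4}d}{S^3}\le10^{-4}d\,\psi(s).$$
Cauchy–Schwarz bounds the true probability by $\exp(10^{-4}d\psi(s))\sqrt{P_0}$. This last bound is valid under either condition.

Now take a union bound over all choices. Since $\psi(s)\ge n^{-2}$, some continuation is bad with probability at most
$$n^2(mKQ)(mQ)\sqrt K\,5^{n/2}\exp(-6\cdot10^{-4}d/n^2)\le1/20.$$

Suppose $E_1$ holds and no continuation is bad. Let the query $x$ raise the level from $l$ to $l+1$, and put $s=l-k$. Lemma 4(a) gives
$$\|(\Pi_k-\Pi_l)x\|^2\ge\sum_{i=1}^s(i-\tfrac12)^2\ge s^3/4,\qquad\|\Pi_lx\|^2\le9S^3.$$
So $x$ satisfies (11).

Freeze run $k$ at the call that raises the true level to $k+1$. If the session making the query $x$ had received at most $D(s)$ bits composed after that call, then $x$ would be a query of one of the continuations above. That continuation would be bad, which is a contradiction. ∎

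### B.4 Counting Refreshes

Work on the event of Lemma 5, and assume level $n$ is reached. Fix $1\le l<n$. Suppose the session that raises the level from $l$ has received messages composed at levels $k_0\le\dots\le k_p\le l$, where $p\le q$.

We must have $k_p=l$. Otherwise Lemma 5 with $k=k_p$ would fail. The last message is thus transmitted within $[\tau_l,\tau_{l+1}]$. If every message has at least $d$ bits, this already gives $\tau_n\ge(n-1)d/B_\downarrow$.

For general messages, put $k_{-1}=0$ and $t_j=l-k_j$. The messages composed above level $k_{j-1}$ are among those numbered $j,\dots,p$. All of these are transmitted within $[\tau_{k_j},\tau_{l+1}]$. Hence
$$\tau_{l+1}-\tau_{k_j}\ge D(t_{j-1})/B_\downarrow,\qquad j=0,\dots,p.\tag{12}$$

Suppose $l\ge S$. We claim that some $j$ satisfies
$$\psi(t_{j-1})\ge\frac{t_j+1}{2\lambda_0}.\tag{13}$$
Assume not. Since $\psi(t_{-1})=1$, we get $t_0>2\lambda_0-1\ge\lambda_0$. If $t_{j-1}>\lambda_{j-1}$, then recurrence (1) gives
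$$t_j+1>2\lambda_0(\lambda_{j-1}/S)^3=2\lambda_j,$$
so $t_j>\lambda_j$. By induction $t_p>\lambda_p\ge1$, which contradicts $t_p=0$. For $q=\infty$ the same argument applies with every $\lambda_j=S$.

By (12) and (13), for each $l\in[S,n-1]$ there is a $k\le l$ with
$$\tau_{l+1}-\tau_k\ge(l+1-k)\,\frac{10^{-4}d}{2\lambda_0B_\downarrow}.$$
Apply this repeatedly, starting from level $n$, until the level falls below $S+1$. Since $S\le n^{2/3}$ and $n$ is large, we obtain
$$\tau_n\ge\frac{10^{-4}\,n\,d}{4\lambda_0B_\downarrow}\ge c\,T_q\frac d{B_\downarrow}.$$
All of this holds with probability at least $9/10$ over the directions, the seed and the noise. Averaging over the directions gives one fixed instance with the same guarantee. This proves Theorem 2. ∎

## Appendix C: Proof of Corollary 1

For the upper bound, run the method with $B_\downarrow=B_\uparrow=B$. Extend each transmission period to a whole number of rounds. This adds $O(1)$ rounds to each of the $\tilde O(T_0)$ steps.

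For the lower bound, treat a round as one unit of time. Theorem 2 gives $\Omega(T_qd/B)$ rounds. In addition, Appendix B.4 shows that raising the level from $l\ge1$ requires a message composed at level $l$. Within a round, composition precedes all oracle calls. The level therefore rises at most once per round, and $\Omega(n)=\Omega(T_0)$ rounds are necessary. ∎
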